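# Beyond the Maximum Margin: Gradient Descent Can Be Taught to Become Exact, but Not Always to Stay Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is exact if it is correct on every input. György, Lattimore, Lazić and Szepesvári (2025) showed that $2d+2$ examples teach any linear classifier on $\{0,1\}^d$ to the maximum-margin learner. They also observed that gradient descent is very slow to become exact on such a set. We ask whether a teacher who chooses the examples for gradient descent itself can remove this delay. The answer depends on whether training is stopped. For every linear target, polynomially many correctly labeled points of the cube make gradient descent on the logistic loss exact within two steps, even if the target needs weights of size $d^{\Omega(d)}$. For integer comparison, $O(d)$ examples make gradient flow exact at all positive times. However, there is a target for which every dataset of at most $d^{cd}$ examples leaves an error at some time beyond $d^{cd}$, even with normalized stepsizes and an exact initialization. This is tight up to the constant $c$.

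## 1 Introduction

Teaching is one of the routes to exact learning proposed by György et al. (2025). Their running example is the comparison of two binary integers. It takes exponentially many random examples to learn exactly, but only linearly many chosen ones if the learner maximizes the margin. Gradient descent converges in direction to a maximum-margin solution (Soudry et al., 2018), so one might hope that the same examples serve it well. In their experiment, however, gradient flow takes very long to become exact, and they suggest aggressive stepsizes as a possible remedy.

That experiment leaves open whether the delay is due to the learner or to the teacher. The examples were chosen to determine the limit of training, and a teacher could instead choose them to steer its course. Known lower bounds for gradient methods do not settle the matter, because there an adversary picks the data (e.g., Zhang et al., 2025). Nor do the known constructions for teaching logistic regression, which synthesize or rescale examples (Liu and Zhu, 2016; Liu et al., 2017). Our teacher may only list points of the cube with their true labels. We find the following.

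> **A polynomial amount of data always suffices to steer gradient descent through an exact classifier. Keeping it there can require superexponential data or superexponential time, whoever the teacher is.**

Section 2 sets up the problem. Sections 3 and 4 give the positive and negative results, and Section 5 considers objections. Related work and all proofs are in the appendix.

## 2 From teaching sets to teaching time

Let $n=d+1$ and write $\tilde x=(x,1)$ for $x\in\{0,1\}^d$. A parameter $\theta\in\mathbb R^n$ defines the linear classifier $f_\theta(x)=\mathbf 1(\langle\theta,\tilde x\rangle\ge0)$. It is *exact* for a target $f$ if $f_\theta=f$. Throughout, $\|\cdot\|$ is the maximum norm.

We identify a correctly labeled point with the vector $z=(2f(x)-1)\tilde x$ and call it an *example*. A *dataset* is a nonempty list $z_1,\dots,z_N$ of examples. Repetitions are allowed and count towards $N$. The logistic loss and its gradient are
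$$L(\theta)=\frac1N\sum_i\log\big(1+e^{-\langle\theta,z_i\rangle}\big),\qquad -\nabla L(\theta)=\frac1N\sum_i\phi(\langle\theta,z_i\rangle)z_i,\qquad \phi(y)=\frac1{1+e^y}.$$
Gradient descent is $\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)$ with $\eta_t>0$, and gradient flow is $\dot\theta_t=-\nabla L(\theta_t)$. Unless stated otherwise, $\theta_0=0$.

Standard arguments give two baselines, one expensive in data and the other in time.

**Proposition 2.1.** *Let $f$ be a linear classifier on $\{0,1\}^d$.*

*(a) On some dataset of size $d^{O(d)}$, gradient flow and gradient descent are exact for all $t>0$.*

*(b) On the dataset containing every input once, gradient flow is exact for all $t\ge d^{O(d)}$.*

Comparison functions will appear on both sides of our answer. For $d=2m$ and *place values* $u\in\mathbb R^m$, let
$$h_u(x,x')=\mathbf 1(\langle u,x\rangle\ge\langle u,x'\rangle),\qquad x,x'\in\{0,1\}^m.$$
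Binary place values give the function $h_\ge$ studied by György et al.

## 3 A teacher can make gradient descent exact at once

After one step, the parameter is proportional to the integer vector $\sum_iz_i$, whose entries are at most $N$ in absolute value. One step therefore needs exponentially many examples, already for $h_\ge$. A second step removes this obstacle for all targets.

**Theorem 3.1 (Two steps suffice).** *For every $\kappa\ge7$ there is a $C$ with the following property. For every linear classifier on $\{0,1\}^d$ and every constant stepsize $\eta\in[n^{-\kappa},n^{-7}]$, there is a dataset of at most $n^C$ examples on which $\theta_1$ or $\theta_2$ is exact.*

The teacher may have to aim with precision $d^{-\Omega(d)}$, although adding one example has an inverse-polynomial effect. The missing precision comes from the curvature of the sigmoid. We arrange that after the first step the logits of many inputs lie on long arithmetic progressions. High-order differences along these progressions then change the second step by very small amounts, while leaving the first step unchanged. A lattice argument shows that these changes can be combined to cancel the remaining error.

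**Comparison can be taught permanently.** For $h_\ge$, the delay seen by György et al. disappears with a different choice of examples, and no stopping is needed.

**Theorem 3.2.** *For $m\ge2$ there is a set of $8m-12$ examples of $h_\ge$ on which gradient flow is exact at every time $t>0$.*

Most of these examples are decided by the leading bit. They come in pairs that pull the weights of neighboring bits together, or pull one weight towards zero. The weights then diffuse from high bits to low bits, losing at least a factor of two at each position. In particular, an exponentially small margin does not by itself make teaching slow.

## 4 For some targets, every teacher fails to keep it exact

Changing the place values reverses the conclusion of Theorem 3.2.

**Theorem 4.1 (Late errors on every dataset).** *There is a $c>0$ such that for every large even $d$ there are $u\in\mathbb R^{d/2}$ and $\Gamma\ge d^{cd}$ with the following property. Take any dataset for $h_u$ of size at most $\Gamma$, and any $\theta_0$ with $\|\theta_0\|\le\Gamma$. Then gradient flow is not exact at some time $t\ge\Gamma$. The same holds for gradient descent with any stepsizes such that $\sum_t\eta_t=\infty$ and $\|\theta_{t+1}-\theta_t\|\le\Gamma$ for all $t$.*

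Since $\Gamma>2^d$, the theorem covers every subset of the cube. By Proposition 2.1, neither the size bound nor the time bound can be improved beyond the value of $c$. Since $\|\nabla L\|\le L$, the aggressive stepsizes $\eta_t=\eta/L(\theta_t)$ are covered for all $\eta\le\Gamma$. The initialization may be exact, in which case no dataset of this size prevents training from destroying exactness.

The proof constructs a target whose inputs have a very large gap in their distances to the boundary, under every exact parameter. As the norm of the parameter grows, it passes through a range in which the examples beyond the gap are negligible and the others have almost equal influence. In this range the learner moves along a sum of examples, which is an integer vector with small entries. No such direction preserves exactness.

## 5 Alternative views

**Early stopping solves the problem.** Theorem 3.1 supports this in principle. However, its teacher knows the stepsize and the initialization, and we do not claim that the dataset can be found efficiently. Theorem 4.1 shows that for some targets such a dataset must be accompanied by a stopping time.

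**The positive results rely on precise arithmetic.** We work with real numbers, and Theorem 3.2 uses the convention that ties receive label one. Some precision is unavoidable, since writing down an exact integer parameter can take $\Omega(d\log d)$ bits per weight (Håstad, 1994).

**The hard target is artificial.** It is constructed for the purpose, and Theorem 3.2 shows that a natural target can be much easier. What it rules out is a general teaching guarantee for gradient descent like the one for the maximum-margin learner.

## 6 Conclusion

For the maximum-margin learner, all linear targets are cheap to teach. For gradient descent, reaching an exact classifier is always cheap, while remaining exact costs $d^{\Theta(d)}$ in data or time in the worst case. We leave open whether weight decay makes permanent exactness cheap for all targets, and whether Theorem 3.1 has an analogue for gradient flow.

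## References

- N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.
- A. Back de Luca, G. Giapitzakis and K. Fountoulakis. Learning to add, multiply, and execute algorithmic instructions exactly with neural networks. arXiv:2502.16763, 2025.
- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- P. Borwein and C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *Enseign. Math.*, 1994.
- M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
- C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.*, 2003.
- A. György, T. Lattimore, N. Lazić and Cs. Szepesvári. Beyond statistical learning: Exact learning is essential for general intelligence. arXiv:2506.23908, 2025.
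- G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford, 1979.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
- J. Liu and X. Zhu. The teaching dimension of linear learners. *JMLR*, 2016.
- W. Liu et al. Iterative machine teaching. *ICML*, 2017.
- M. S. Nacson et al. Convergence of gradient descent on separable data. *AISTATS*, 2019.
- D. Soudry et al. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- R. Zhang, J. Wu, L. Lin and P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

## A Further Related Works

Soudry et al. (2018) and Nacson et al. (2019) bound the rate at which gradient methods approach the maximum-margin direction of a given dataset. Zhang et al. (2025) and Crawshaw and Liu (2026) construct datasets on which separating the training points is slow. Theorem 4.1 differs in its quantifiers: one target is fixed, and the bound holds for all datasets up to the stated size.

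Liu and Zhu (2016) teach regularized logistic regression with arbitrary real inputs. Liu et al. (2017) obtain geometric convergence by presenting a newly synthesized or rescaled example at each step. Back de Luca et al. (2025) teach several algorithms exactly to ensembles of infinitely wide networks, using an input encoding designed for the task. Here the encoding is fixed and a single batch is used throughout.

Hadamard structure was used to force large weights by Håstad (1994), whose construction Alon and Vũ (1997) extended. Large weights slow down the perceptron, whose iterates are integral. They do not suffice here, as Theorem 3.2 shows, so our construction also forces a gap. Lemma B.2 is a variant of the Prouhet–Tarry–Escott problem, and its first step is the classical pigeonhole argument (see Borwein and Ingalls, 1994). Obtaining exponential accuracy from coarse coefficients through vanishing moments is familiar from sigma-delta quantization (Güntürk, 2003).

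## B Proofs

Notation introduced in a subsection is local to it. For $a\in\{0,\pm1\}^m$, let $a^+,a^-\in\{0,1\}^m$ be its positive and negative parts. Standard basis vectors are written $e_i$.

### B.1 Proof of Proposition 2.1

Let $\hat\theta$ minimize the Euclidean norm subject to $\langle\theta,z\rangle\ge1$ for all examples. We argue as in the teaching-set proof of György et al. The optimality conditions and Carathéodory's theorem give $\hat\theta=\sum_i\beta_iz_i$, where $\beta_i>0$, the $z_i$ are linearly independent, and $\langle\hat\theta,z_i\rangle=1$.

Their Gram matrix $K$ satisfies $K\beta=\mathbf 1$. By Cramer's rule, the numbers $\beta_i\det K$ are positive integers at most $n^{2n}$. With these as multiplicities, $-\nabla L$ is a positive multiple of $\hat\theta$ all along the ray through $\hat\theta$. This proves (a). It also gives
$$\|\hat\theta\|_2^2=\sum_i\beta_i\le n^{2n+1}.\tag{1}$$

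For (b), convexity gives $L(\theta_t)\le L(\vartheta)+\|\vartheta\|_2^2/(2t)$ for every $\vartheta$. With $\vartheta=2n\hat\theta$, this is below $2^{-d}\log2$ for all $t\ge d^{O(d)}$. Then every example has $\langle\theta_t,z\rangle>0$. ∎

### B.2 Proof of Theorem 3.1

By Proposition 2.1(a) we may take $n$ large in terms of $\kappa$. A constant target is taught in one step by the input $0$, so assume that $f$ is not constant.

Let $(w,b)$ minimize $\|w\|_2$ subject to $\langle(w,b),z\rangle\ge1$ for all examples. The vector $w$ is unique. Order the coordinates so that $|w_1|\ge\dots\ge|w_d|$. With $w_3,\dots,w_d$ fixed, the constraints on $(w_1,w_2,b)$ have rank three, coefficients in $\{0,\pm1\}$, and right-hand sides bounded by $1+n|w_3|$. Comparing with a vertex of this polyhedron gives $|w_1|=O(1+n|w_3|)$.

Now rescale $u=(w,b)$ so that $|w_1|=1$. Then $0<|b|\le d$, and (1) gives
$$\langle u,z\rangle\ge n^{-n-1}\quad\text{for all examples }z.\tag{2}$$
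Moreover, either $\langle u,z\rangle=\Omega(1)$ for all examples, or $\gamma:=|w_3|=\Omega(1/n)$.

**Lemma B.1.** *If $\mu\in\mathbb Z^n$ and $\|\mu-Ru\|\le R/(4n)$, then $\mu$ is a sum of at most $5nR$ examples.*

*Proof.* Let $\delta$ be $\pm e_i$ or $\pm e_i\pm e_j$ with $i\ne j$, and suppose $\langle w,\delta\rangle>0$. The reflection along $\delta$ through the center of the cube exchanges the pairs $x,x+\delta$ and fixes all other vertices. It does not preserve $f$, since otherwise uniqueness would force $\langle w,\delta\rangle=0$. So $f(x)=0$ and $f(x+\delta)=1$ for some $x$, and $(\delta,0)$ is a sum of two examples.

Put $\varrho=R/(4n)$. If $\mu_nb>0$, subtract $|\mu_n|$ copies of the example with input $0$. Otherwise $|\mu_n|\le\varrho$, and we subtract $|\mu_n|$ copies of any example with the appropriate label. The remainder $\mu'$ has last coordinate zero, and $|\mu_i'-Rw_i|\le2\varrho$.

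If $\mu_i'w_i\le0$, then $|\mu_i'|\le2\varrho$ and $|w_i|<1$. Clear each such coordinate with $\delta=\operatorname{sgn}(w_1)e_1+\operatorname{sgn}(\mu_i')e_i$. The first coordinate keeps its sign, since $R>2n\varrho$. Clear the other coordinates with $\delta=\operatorname{sgn}(w_i)e_i$. This uses at most $dR+\varrho+2d(R+2\varrho)\le5nR$ examples. ∎

If $\langle u,z\rangle=\Omega(1)$ for all examples, then $\lfloor n^2u\rfloor$ is exact and Lemma B.1 makes $\theta_1$ proportional to it. From now on, $\gamma=\Omega(1/n)$.

The *order* of a nonzero finite integer sequence $(c_j)_{j\ge0}$ is the least $i\ge0$ for which the moment $\sum_jc_jj^i$ is nonzero.

**Lemma B.2.** *For each $r\ge1$, some sequence of length and $\ell_1$-norm $(2r)^{O(1)}$ has order in $[r,2r)$.*

*Proof.* Ordinary finite differences handle bounded $r$, so let $s=2r$ be large. Put $D_0=s^3$, $D_1=s^{20}$ and $K=s^9$. Since $2^{D_0}>(D_0^s+1)^s$, two subsets of $\{0,\dots,D_0-1\}$ have the same first $s$ moments. Their difference is a nonzero sequence $\sigma\in\{0,\pm1\}^{D_0}$ that annihilates all polynomials of degree below $s$.

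For $\alpha\in[0,1)^s$ let $P_\alpha(x)=\sum_{i<s}\alpha_ix^i$. Let $B$ be the set of $\alpha$ for which each $P_\alpha(j)$, $0\le j\le D_1$, is at distance less than $1/D_0$ from an integer $p_j$. These integers satisfy the recurrence $\sum_l\sigma_lp_{j+l}=0$, because the left side is an integer of absolute value below one. They are therefore determined by the first $D_0$ of them.

Divide $[0,1)^s$ into $s^{3s^2}$ cubes of side $D_0^{-s}$. Points $\alpha,\alpha'\in B$ in the same cube have the same first $D_0$ integers. Hence $|P_\alpha-P_{\alpha'}|\le1$ at $0,\dots,D_1$. Newton interpolation at the multiples of $D_1/s$ gives $|\alpha_i-\alpha_i'|\le2^s(s/D_1)^i$. Thus
$$\operatorname{vol}(B)\le s^{3s^2}\,2^{s^2}s^{-19s(s-1)/2}\le s^{-6s^2}.$$

Draw $c_0,\dots,c_{D_1}$ independently from $\mathrm{Bin}(K,1/2)$. By Fourier inversion, each value of the vector of the first $s$ moments has probability at most
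$$\int_{[0,1)^s}\prod_j|\cos\pi P_\alpha(j)|^K\,d\alpha\le\operatorname{vol}(B)+e^{-K/D_0^2}\le2s^{-6s^2}.$$
So this vector takes at least $s^{6s^2}/2$ values. The vector of the first $r$ moments takes at most $(3KD_1^r)^r=s^{(5+o(1))s^2}$ values. Two sequences therefore agree in their first $r$ moments but not in their first $2r$. Take their difference. ∎

**Conventions.** Let $R=n^A$, where the integer $A$ is large in terms of $\kappa$, and $n$ is large in terms of $A$. We write $\mathrm{poly}$ for a power of $n$ whose exponent does not depend on $A$. Vectors in $\mathbb R^d$ are padded with a zero where needed. For a dataset, put
$$\mu=\sum_iz_i,\qquad h=\frac{\eta}{2N},\qquad\psi=\tfrac12-\phi,\qquad\Psi=\sum_i\psi(h\langle\mu,\tilde x_i\rangle)\tilde x_i,\qquad E=Ru-\mu+\Psi.$$
Since $\psi$ is odd, $\theta_1=h\mu$ and $\theta_2=2h(Ru-E)$. By (2), it suffices to achieve $\|E\|\le\epsilon:=n^{-n-2}$.

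All our datasets will satisfy
$$\|\mu-Ru\|=O(Rn^{-5}),\qquad R/2\le N\le6nR.\tag{3}$$
In particular, $1/(\mathrm{poly}\cdot R)\le h\le1/R$. All logits under $\theta_1$ are bounded by $\eta n\le n^{-6}$. An *edit*, meaning the addition or removal of one example, changes each logit by $O(\eta n/N)$. It therefore changes $\Psi$ by $O(n^{-6})$. A *move* is a formal integer combination of inputs $[x]$, read as a list of edits.

**Step 1: A first approximation.** Call the inputs $0,e_1,\dots,e_d$ *basic*. We can change $\mu$ by any $\nu\in\mathbb Z^n$ with at most $2\|\nu\|_1$ edits of basic inputs.

For each $4\le i\le d$, there is a two-dimensional face in directions $3,i$ on which $f$ is constant. Indeed, consider the faces containing a minimizer and a maximizer of $\langle w,x\rangle$. Since $2(|w_3|+|w_i|)\le\|w\|_1$, no value on the first exceeds a value on the second, so one of the two works. The *square move* on this face is $[x]+[x+e_3+e_i]-[x+e_3]-[x+e_i]$. It preserves $N$ and $\mu$. As $\psi(y)=y/4+O(|y|^3)$, it changes $E$ by
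$$\tfrac h4(\mu_3e_i+\mu_ie_3)+O(\eta^3n^3).\tag{4}$$
By (3), $h|\mu_3|=\Omega(\eta/n^2)$ and $|\mu_i|\le2|\mu_3|$.

Start with a reserve of $R/n^3$ copies of each basic input and each vertex of these faces. Use Lemma B.1 to add examples so that $\mu=\lfloor Ru\rfloor$. Then $\|E\|=O(Rn^{-5})$.

While $\|E\|>4$, change $\mu$ by $\lfloor E\rfloor$ using basic inputs. The new error is at most $1+O(n^{-5})\|E\|$, so the error at least halves. In total this takes $O(Rn^{-4})$ edits, which the reserve covers, and it preserves (3).

**Step 2: Arithmetic progressions.** Let $M=2^J$ be the least power of two with $M\ge R^{0.99}$. Choose $2(J+1)$ disjoint blocks of $\lceil2\log_2R\rceil$ coordinates in $\{4,\dots,d\}$. In each block, two subsets have the same sum of entries of $\mu$. So each block supports a nonzero $a\in\{0,\pm1\}^d$ with $\langle\mu,a\rangle=0$. By (3), the sum of $|\langle w,a\rangle|$ over all blocks is $O(n^{-4})$.

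Divide these vectors into two *rulers*, each written $a_0,\dots,a_J$. Let $\omega_0=1$ and $\omega_l=2^{l-1}$ for $l\ge1$. Changing one coordinate of $\mu$ per block by at most $M$ gives an integer vector $\mu^*$ with $\langle\mu^*,a_l\rangle=\omega_l$ for both rulers.

Fix a ruler. For $0\le j<M$, let $\rho(j)$ be the sum of those $a_l$, $l\ge1$, for which $2^{l-1}$ occurs in the binary expansion of $j$. Then $\langle\mu^*,\rho(j)\rangle=j$. The *carries* of the ruler are $q_l=a_l-\sum_{i<l}a_i$ for $l\ge1$. They are orthogonal to $\mu^*$, and
$$v=\sum_lv_la_l\perp\mu^*\quad\Longrightarrow\quad v=\sum_lg_lq_l\ \text{ with }\ |g_l|\le2\max_i|v_i|.\tag{5}$$
The $g_l$ exist by triangularity, and they are integers if the $v_l$ are. The bound follows from $\sum_{l'\ge l}g_{l'}=-\omega_l^{-1}\sum_{i<l}\omega_iv_i$.

An input $x$ is a *base* for a ruler if every $x+a_l$ lies in the cube and $|\langle u,\tilde x\rangle|\ge\gamma/3$. All the inputs $x+\rho(j)$ then have the same label. By Sperner's theorem, however the other coordinates are fixed, at most three of the eight settings of $x_1,x_2,x_3$ have $|\langle u,\tilde x\rangle|<\gamma/2$. This lets us fix two families of bases.

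1. For each carry $q$ of either ruler, fix two bases $x_q$ and $x_q+q$ for the other ruler, with equal labels. To find them, take a base $x$ for both rulers with $|\langle u,\tilde x\rangle|\ge\gamma/2$, and put $x_{q_l}=x+\sum_{i<l}a_i$.
2. For each $i\le d$, fix two bases differing by $e_i$, for a ruler whose support avoids $i$. They exist because, in a suitable face with directions $1,2,3,i$, more than half of the points are bases.

For every $\xi\in\mathbb R^n$, some base $x$ in the second family has $|\langle\xi,\tilde x\rangle|\ge\|\xi\|/(2n)$.

Let $\mathcal C$ contain, for each $2\le r\le n$, a sequence from Lemma B.2 and its difference sequence $c_j-c_{j-1}$. These two have consecutive orders in $[r,2r]$. Let $D=\mathrm{poly}$ bound all their lengths and $\ell_1$-norms. Let $\Lambda$ consist of the integers $\lceil(1+n^{-5})^i\rceil$ below $M/D$.

For $c\in\mathcal C$ and $\lambda\in\Lambda$, the two families of bases give two kinds of *fine moves*:
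$$\sum_jc_j\big([x_q+q+\rho(\lambda j)]-[x_q+\rho(\lambda j)]\big),\tag{6}$$
$$\sum_jc_j[x+\rho(\lambda j)]+\sum_l\pm g_l\big([x_{q_l}+q_l]-[x_{q_l}]\big).\tag{7}$$
In (7), the integers $g_l$ are defined by $\sum_jc_j\rho(\lambda j)=\sum_lg_lq_l$. They exist, with $|g_l|\le2D$, by (5) and $\sum_jc_jj=0$. The signs are chosen according to the labels so that the two changes in $\mu$ cancel. Since also $\sum_jc_j=0$, every fine move preserves $N$ and $\mu$. There are $T\le\mathrm{poly}$ fine moves, each with at most $\mathrm{poly}$ edits.

**Step 3: Installing the rulers.** Add a second reserve of $\lceil R^{1/2}\rceil$ copies of each input used in a fine move. Then use basic inputs to make $\mu=\mu^*$. Now $\|E\|\le\mathrm{poly}\cdot M$.

We reduce the error again, this time without changing $\mu_4,\dots,\mu_d$. While $\|E\|>4$, do the following.

- For each $4\le i\le d$, apply the square move with coefficient the integer nearest to $-4E_i/(h\mu_3)$. By (4), coordinates $4,\dots,d$ of the error become at most $1+O(\eta^2n^6)\|E\|$, and the other four become $O(n)\|E\|$.
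- Cancel the integer parts of those four by changing $\mu_1,\mu_2,\mu_3,\mu_n$. This takes $O(n)\|E\|$ basic edits.

The new error is at most $1+O(n^{-5})\|E\|$. The whole step takes at most $\mathrm{poly}\cdot M\le Rn^{-5}$ edits, so the first reserve suffices and (3) persists. From here on $N$, $h$ and $\mu$ are fixed, $\langle\mu,a_l\rangle=\omega_l$, and $\|E\|\le4$.

**Step 4: Fine moves act at every scale.**

**Lemma B.3.** *Let $F(y)=(\ell_0+\ell_1y)\psi(y)$ and $\ell=\max(|\ell_0|,|\ell_1|)\in(0,n^{3n}]$, and let $|y_0|\le n^{-6}$. Then some $c\in\mathcal C$ and $\lambda\in\Lambda$ satisfy*
$$\tfrac12\min\big(\tfrac14,\ell R^{-0.1}\big)\le\Big|\sum_jc_jF(y_0+j\lambda h)\Big|\le\tfrac14 .$$

*Proof.* We have $\psi(y)=\sum_{l=1,3,5,\dots}2y/(y^2+\pi^2l^2)$. So the $i$th Taylor coefficient of $\psi$ at zero vanishes for even $i$, and has modulus in $[\pi^{-i}/2,\pi^{-i}]$ for odd $i$. Moving the center to $y_0$ changes the $i$th coefficient of $F$ by at most $\ell\pi^{1-i}\big((1-|y_0|/\pi)^{-i-1}-1\big)$. Hence the coefficients $F_i$ at $y_0$ satisfy $|F_i|\le4\ell$. Also, among any two consecutive indices in $[2,2n]$, one has $|F_i|\ge\ell\pi^{-i}/4$.

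Let $r=\max(2,\lceil4\log\ell/\log R\rceil)\le n$. Choose $c\in\mathcal C$ of order $k\in[r,2r]$ with $|F_k|\ge\ell\pi^{-k}/4$. For $0\le\delta\le\Delta:=R^{-0.02}$, put
$$S(\delta)=\sum_jc_jF(y_0+j\delta)=\sum_{i\ge k}F_i\Big(\sum_jc_jj^i\Big)\delta^i .$$
The terms of degree at least $i$ contribute at most $8\ell D(D\delta)^i$.

A polynomial of degree $2k$ bounded by one on $[0,1]$ has all coefficients at most $36^k$ in modulus. Apply this to the truncation of $S(\Delta\,\cdot)$ at degree $2k$, whose error is at most $\ell\Delta^{3k/2}$. Since the $k$th moment of $c$ is a nonzero integer, we get
$$\max_{[0,\Delta]}|S|\ge\ell(\Delta/400)^k\ge\ell R^{-k/40}.$$
If $r=2$, this is at least $\ell R^{-0.1}$. If $r>2$, then $\ell\ge R^{r/6}$ and it is at least one. So $\tau:=\min(\frac14,\max_{[0,\Delta]}|S|)$ is at least $\min(\frac14,\ell R^{-0.1})$.

Let $\delta^*$ be the first point where $|S|=\tau$. For $\delta\le R^{-1/2}$ we have $|S(\delta)|\le\ell R^{-k/3}<\tau$, using $\ell\le R^{k/4}$. Hence $R^{1/2}\le\delta^*/h<M/D$, and some $\lambda\in\Lambda$ has $(1-2n^{-5})\delta^*\le\lambda h\le\delta^*$.

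On $[0,\delta^*]$, the function $S$ is within $\tau/10$ of its truncation at degree $n^2$. By Markov's inequality for polynomials, this truncation has derivative at most $2.2n^4\tau/\delta^*$ there. Thus $\tau/2\le|S(\lambda h)|\le\tau$. ∎

Let $v_1,\dots,v_T$ be the changes in $E$ caused by the fine moves. These changes add up exactly, since $\theta_1$ is fixed. Also $\|v_j\|_1\le\mathrm{poly}$.

**Lemma B.4.** *If $R^{-0.01}\le\|\xi\|\le n^{2n}$, then $R^{-1/4}\le|\langle\xi,v_j\rangle|\le1/2$ for some $j$.*

*Proof.* Suppose first that some carry has $|\langle\xi,q\rangle|\ge R^{-0.12}$. The effect of (6) is $q\sum_jc_j\psi(y_0+j\lambda h)$, where $y_0=h\langle\mu,\tilde x_q\rangle$. Apply Lemma B.3 with $\ell_0=\langle\xi,q\rangle$ and $\ell_1=0$.

Otherwise, take a base $x$ of the second family with $|\langle\xi,\tilde x\rangle|\ge\|\xi\|/(2n)$, and let $y_0=h\langle\mu,\tilde x\rangle$. Applying (5) to $\rho(j)-ja_J/\omega_J$ gives
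$$\langle\xi,\rho(j)\rangle=j\langle\xi,a_J\rangle/\omega_J+O(nR^{-0.12}).$$
Define $F$ by $\ell_1=\langle\xi,a_J\rangle/(h\omega_J)$ and $\ell_0+\ell_1y_0=\langle\xi,\tilde x\rangle$. The effect $v$ of (7) then satisfies
$$\langle\xi,v\rangle=\sum_jc_jF(y_0+j\lambda h)+O(nDR^{-0.12}).$$
Here $R^{-0.01}/(4n)\le\ell\le n^{3n}$. By Lemma B.3, some choice of $c$ and $\lambda$ makes the modulus of the sum lie in $[R^{-0.11}/(8n),1/4]$. This dominates the error term. ∎

**Step 5: Rounding.** Apply Lemma B.4 to all $\xi$ with $\|\xi\|=1$. It shows that the convex hull of the $\pm v_j$ contains the $\ell_1$-ball of radius $R^{-1/4}$. So $-E=\sum_jt_jv_j$ for some real vector $t$ with $\|t\|_1\le4nR^{1/4}$.

Let $K=2TR^{1/4}$ and consider the lattice of rank $T$
$$\Big\{\Big(t'/K,\ \epsilon^{-1}\sum_jt_j'v_j\Big):t'\in\mathbb Z^T\Big\}.$$
Suppose that $(\alpha,\epsilon\xi)$ is a vector of the dual lattice with Euclidean norm at most $T$. Then $\|\xi\|\le n^{2n}$, and each $\alpha_j/K+\langle\xi,v_j\rangle$ is an integer. Every $\langle\xi,v_j\rangle$ is therefore within $R^{-1/4}/2$ of an integer, and Lemma B.4 forces $\|\xi\|<R^{-0.01}$. But then all these integers vanish, so the dual vector is zero.

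For a lattice of rank $T$, the covering radius within its span times the length of the shortest nonzero dual vector is at most $T$ (Banaszczyk, 1993). Our lattice thus has covering radius at most one. So some $t'\in\mathbb Z^T$ satisfies $\|t'-t\|\le K$ and $\|E+\sum_jt_j'v_j\|\le\epsilon$.

Apply the fine moves with coefficients $t'$. This takes at most $\mathrm{poly}\cdot R^{1/4}\le R^{1/2}$ edits, so all multiplicities stay nonnegative. The resulting dataset has at most $6nR$ examples, and $\theta_2$ is exact. ∎

### B.3 Proof of Theorem 3.2

Number the bits $0,\dots,m-1$, starting from the most significant. Consider the $4m-6$ vectors
$$e_1,\qquad e_0-e_1,\qquad e_0\pm(e_{j-1}-e_j),\qquad e_0\pm e_j\qquad(2\le j<m).$$
For each such $a$, include the input $(a^+,a^-)$, whose label is one, and $(a^-,a^+)$, whose label is zero. The flow stays in the subspace $\theta=(\alpha,-\alpha,0)$. After rescaling time, $\dot\alpha=\sum_a\phi(\langle\alpha,a\rangle)a$. In particular, $\dot\alpha_0>0$.

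Put $\delta_j=\alpha_{j-1}-\alpha_j$ for $2\le j<m$, put $\delta_m=0$, and let
$$g(y)=\phi(\alpha_0-y)-\phi(\alpha_0+y)=\frac{\sinh y}{\cosh\alpha_0+\cosh y}.$$
This function is odd and strictly increasing. For $j\ge1$ we have $\dot\alpha_j=F_j$, where
$$F_1=\phi(\alpha_1)-\phi(\alpha_0-\alpha_1)-g(\delta_2),\qquad F_j=g(\delta_j)-g(\delta_{j+1})-g(\alpha_j)\quad(j\ge2).$$

We claim that all $F_j$ are positive for $t>0$. They vanish at $t=0$, and induction on $i\ge1$ gives $\alpha_j=O(t^{i+1})$ for all $j\ge i$. Hence $F_1=\alpha_0/4+O(t^2)$, and $F_j=(\frac12+o(1))\alpha_{j-1}+O(t^{j+1})$ for $j\ge2$. It follows that $F_j\sim c_jt^j$ with $c_j>0$, which proves the claim for small $t$.

Suppose the claim holds on $(0,t^*)$. On this interval all $\alpha_j$ are positive, and downward induction on $j$ gives
$$\delta_j>\max(\delta_{j+1},\alpha_j)\quad(2\le j<m),\qquad\alpha_0-\alpha_1>\alpha_1.\tag{8}$$
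We have $\partial g(y)/\partial\alpha_0=-k(y)g(y)$, where $k(y)=\sinh\alpha_0/(\cosh\alpha_0+\cosh y)$ is nonnegative and decreasing for $y\ge0$. So $\partial F_1/\partial\alpha_0\ge0$, and (8) gives $\partial F_j/\partial\alpha_0\ge-k(\delta_j)F_j$ for $j\ge2$. Also, $\partial F_j/\partial\alpha_l\ge0$ for $l\notin\{0,j\}$.

By the chain rule, $\dot F_j\ge-CF_j$ on $(0,t^*)$ for some finite $C$. Hence $F_j(t^*)>0$, and the claim holds for all $t>0$.

By (8), $\alpha_{j-1}>2\alpha_j>0$ for every $j\ge1$. Each weight therefore exceeds the sum of all less significant weights, and $\theta_t$ computes $h_\ge$. ∎

### B.4 Proof of Theorem 4.1

Let $m=d/2$, and let $k$ be the largest power of two with $5k+1\le m$. Then $k\ge d/20$. Put $\Gamma=k^{k/20}$.

Let $H$ be a $k\times k$ Hadamard matrix, and let $B$ be a $(k-1)\times k$ zero-one matrix to be chosen. Define $v\in\mathbb Z^{3k}$ to have the entries
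$$g_i=k^i\ \ (0\le i\le k),\qquad r_j=\sum_{i<k}H_{ji}g_i\ \ (0\le j<k),\qquad y_j=\sum_{i<k}B_{ji}g_i\ \ (1\le j<k).$$
Let $p=\sum_jy_j$. All these numbers are at most $k^k$ in absolute value. Since $H^\top H=kI$, the following forms vanish modulo $p$:
$$r_j-\sum_iH_{ji}g_i,\qquad g_{i+1}-\sum_jH_{ji}r_j,\qquad y_j-\sum_iB_{ji}g_i,\qquad\sum_jy_j.\tag{9}$$
Each has at most $k+1$ nonzero coefficients, all equal to $\pm1$.

**Lemma B.5.** *For some $B$, the number $p$ is odd and at least $k^{k-1}$, and $\langle a,v\rangle\not\equiv tk^k\pmod p$ for all $a\in\{-2,\dots,2\}^{3k}$ and all integers $t$ with $10k\le|t|\le2\Gamma^5$.*

*Proof.* Choose $B$ uniformly at random. The first two properties hold with probability $1/2-o(1)$.

Fix $a$ and $t$. The vector $a$ takes a common value $a_*$ on a set $J$ of at least $(k-1)/5$ of the $y$-coordinates. The integer
$$Q=tk^k-\langle a,v\rangle+a_*p$$
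does not depend on the rows of $B$ indexed by $J$. The bounds on $|t|$ give $0<|Q|\le k^{2k}$, and the congruence says that $p$ divides $Q$.

Condition on the other rows. Every positive integer up to $X$ has at most $\exp(O(\log X/\log\log X))$ divisors (Hardy and Wright, 1979, Theorem 317). So $Q$ has $2^{O(k)}$ divisors. No carries occur when $\sum_{j\in J}y_j$ is computed in base $k$, so its $k$ digits are independent with law $\mathrm{Bin}(|J|,1/2)$. Each value of $p$ thus has probability at most $|J|^{-k/2}$.

The congruence therefore has probability at most $2^{O(k)}k^{-k/2}$. A union bound over the $2^{O(k)}k^{k/4}$ pairs $(a,t)$ finishes the proof. ∎

**The place values.** Fix such a $B$. The vector $u\in\mathbb R^m$ consists of:

- the $3k$ entries of $(k^k)^{-1}v$ modulo $p$, represented in $\{0,\dots,p-1\}$;
- $m-4k\ge k+1$ copies of $p$;
- the $k$ *fractional* entries $2^{-1},\dots,2^{-k}$.

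We index the first group by the symbols $g_i,r_j,y_j$, and the first copy of $p$ by $P$. Thus $u(g_k)=1$ and $u(P)=p$.

Let $a\in\{-2,\dots,2\}^m$. The fractional entries contribute less than $2$ to $|\langle a,u\rangle|$, and Lemma B.5 applies to the contribution $t$ of the others. Hence
$$|\langle a,u\rangle|\le11k\quad\text{or}\quad|\langle a,u\rangle|\ge\Gamma^5.\tag{10}$$

On $u$, each form in (9) takes a value $jp$ with $|j|\le k$. Cancelling it with $|j|$ copies of $p$ gives a vector in $\{0,\pm1\}^m$ orthogonal to $u$. Let $\mathcal R$ consist of these vectors, together with the vectors $e_l-e_P$ for the other copies $l$ of $p$. None of them involves a fractional coordinate.

**Lemma B.6.** *Suppose that $\alpha\in\mathbb R^m$ satisfies $|\langle a,\alpha\rangle|\le\varepsilon$ for all $a\in\mathcal R$, and let $s=\alpha(P)/p$. Then $|\alpha_i-su_i|\le k^6\varepsilon$ for every nonfractional coordinate $i$.*

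*Proof.* Let $\delta=\alpha-su$. Then $\delta(P)=0$, and $|\delta|\le\varepsilon$ on the copies of $p$. So every form in (9) has modulus at most $\varepsilon'=(k+1)\varepsilon$ on $\delta$.

The first two kinds of forms give $|\delta(g_{i+1})-k\delta(g_i)|\le(k+1)\varepsilon'$. Summing a geometric series gives $|\delta(g_i)-k^{i-k}\delta(g_k)|\le2\varepsilon'$. The last two kinds give $|\sum_{j,i}B_{ji}\delta(g_i)|\le k\varepsilon'$. Together these yield $|\delta(g_k)|\,p/k^k\le3k^2\varepsilon'$, so $|\delta(g_k)|\le3k^3\varepsilon'$.

It follows that $|\delta(g_i)|\le4k^3\varepsilon'$ for all $i$, and that $|\delta(r_j)|,|\delta(y_j)|\le5k^4\varepsilon'\le k^6\varepsilon$. ∎

**Lemma B.7.** *Let $\theta^*=(u,-u,0)$. For every $\theta$ that is exact for $h_u$, there is an $s>0$ with $\|\theta-s\theta^*\|\le4s$ and $sp\le\|\theta\|\le s(p+4)$.*

*Proof.* Write $\theta=(\alpha',-\alpha,b)$. Exactness at $(x,x)$ and at $(x,x')$ shows that
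$$\langle u,x\rangle<\langle u,x'\rangle\quad\Longrightarrow\quad\langle\alpha,x\rangle\le\langle\alpha',x\rangle+b<\langle\alpha,x'\rangle.\tag{11}$$
Let $o$ index the entry $2^{-k}$, and put $\varepsilon=\alpha_o$. The pair $(0,e_o)$ gives $0\le b<\varepsilon$. For $a\in\pm\mathcal R$, the pair $(a^+,a^-+e_o)$ gives $\langle a,\alpha\rangle<\varepsilon$. So Lemma B.6 applies, with $s=\alpha(P)/p$.

Consider the coordinates with place values $2^{-k},\dots,2^{-1}$, followed by $g_k$. By (11), each entry of $\alpha$ along this list exceeds the sum of the previous ones. Hence $2^{k-1}\varepsilon\le\alpha(g_k)\le s+k^6\varepsilon$, which forces $k^6\varepsilon\le s$.

The nonfractional entries of $\alpha$ are therefore within $s$ of those of $su$, and the fractional entries lie in $(0,2s]$. So $\|\alpha-su\|\le2s$. Finally, apply (11) to $(e_i,e_i+e_l)$ with $l\ne i$ fractional. This gives $|\alpha_i'-\alpha_i|\le2s$. The bounds on $\|\theta\|$ follow from $\alpha(P)=sp$ and $\|\theta^*\|=p$. ∎

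**The trajectory crosses a range of large norms.** Every example has positive inner product with $\theta^+=(u,-u,2^{-k-1})$. On any bounded set, $\langle\theta^+,-\nabla L\rangle$ is therefore bounded away from zero. Since the total stepsize is infinite, the trajectory is unbounded.

Let $\varrho=p\Gamma^{-3}\ge\Gamma^{16}$. Let $t_2$ be the first time with $\|\theta_t\|\ge3\varrho$, and let $t_1$ be the last earlier time with $\|\theta_t\|\le\varrho$. The flow has speed at most one, and discrete steps have length at most $\Gamma$. Hence $t_1\ge\Gamma$, and $\varrho-\Gamma\le\|\theta_t\|\le3\varrho+\Gamma$ on $[t_1,t_2]$.

Suppose, for a contradiction, that $\theta_t$ is exact throughout $[t_1,t_2]$. The scales $s_t$ from Lemma B.7 then satisfy
$$\tfrac12\Gamma^{-3}\le s_t\le4\Gamma^{-3},\qquad s_{t_2}\ge2s_{t_1}.\tag{12}$$

**In this range the gradient has a nearly fixed direction.** Let $m_i=\langle\theta^*,z_i\rangle\ge0$ and $m_*=\min_im_i$. By (10), each $m_i-m_*$ is at most $11k$ or at least $\Gamma^5$. Let $I$ be the set of indices of the first kind, and let $V=\sum_{i\in I}z_i$. This is an integer vector with $\|V\|\le\Gamma$. It is nonzero, because $\langle\theta^+,V\rangle>0$.

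By Lemma B.7, $\langle\theta_t,z_i\rangle=s_tm_i+O(k\Gamma^{-3})$. Since $\log\phi$ is $1$-Lipschitz, the ratio $\phi(\langle\theta_t,z_i\rangle)/\phi(s_tm_*)$ is $1+O(k\Gamma^{-3})$ for $i\in I$. For $i\notin I$ it is $O(e^{-\Gamma^2/2})$, because $\phi(y+y')\le2e^{-y'}\phi(y)$ for $y\ge0$. Summing over at most $\Gamma$ examples gives
$$-\nabla L(\theta_t)=\frac{\phi(s_tm_*)}N(V+\zeta_t),\qquad\|\zeta_t\|\le1/\Gamma.$$
Thus $\theta_{t_2}-\theta_{t_1}$ is a positive multiple of $V+\zeta$ for some $\zeta$ with $\|\zeta\|\le1/\Gamma$.

**This direction is incompatible with exactness.** By Lemma B.7 and (12), the same displacement is a positive multiple of $\theta^*+\chi$ for some $\chi$ with $\|\chi\|\le12$. So $V+\zeta=\tau(\theta^*+\chi)$ with $0<\tau\le3\Gamma/p$. It follows that
$$\|V-\tau\theta^*\|\le2/\Gamma.\tag{13}$$

Let $\alpha$ be the vector of the first $m$ entries of $V$. For $a\in\mathcal R$, the integer $\langle a,\alpha\rangle$ has modulus at most $2m/\Gamma<1$, so it vanishes. Lemma B.6 with $\varepsilon=0$ gives $\alpha(P)=p\,\alpha(g_k)$. Since $\alpha(g_k)$ is an integer and $|\alpha(P)|\le\Gamma<p$, we get $\alpha(P)=0$.

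Now (13) gives $\tau p\le2/\Gamma$, and then $\|V\|\le4/\Gamma$. This is impossible for a nonzero integer vector. Hence $\theta_t$ is not exact for some $t\ge t_1\ge\Gamma$. ∎
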